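# Local case-control sampling without a pilot: Nearly minimax logistic regression in polynomial time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study correctly specified logistic regression with $d$ coefficients, with no restriction on the covariate distribution, the coefficients or the class imbalance. Reaching squared Hellinger error $\varepsilon$ requires order $d/\varepsilon$ observations. The best published upper bound we know is larger by a factor $\log(1/\varepsilon)$, and we give an example in which the full-sample maximum likelihood estimate loses this factor.

We construct a polynomial-time estimator that reaches error $\varepsilon$ with probability $1-e^{-t}$ from $O((d+t)s^3/\varepsilon)$ observations, where $s=\log^*(1/\varepsilon)$ is the iterated logarithm. It draws a sequence of local case-control subsamples in one pass, with no initial pilot. It keeps $O((d+t)(\bar a/\varepsilon+\varepsilon^{-1/s}))$ points, where $\bar a$ is the acceptance rate of a perfect pilot. Its fitted log-odds are piecewise linear. One further batch, used without subsampling, yields a coefficient vector with the same order of error. The comparison with maximum likelihood concerns the worst case, and our constants are large.

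## 1. Introduction

When one outcome is rare, or the features nearly determine the outcome, most rows of a large data set say little about the model. Fithian and Hastie (2014) showed how to discard them. Given a pilot estimate $\tilde p(x)$, *local case-control sampling* keeps $(x,y)$ with probability $|y-\tilde p(x)|$ and corrects for the selection by an offset. For a correct model and a consistent, independent pilot, the asymptotic variance is twice that of the full-sample maximum likelihood estimate (MLE).

### 1.1. Imbalance in finite samples

That result fixes the distribution as $n$ grows, so every kind of rare event is eventually seen many times. The data that motivate subsampling are different: at the available sample size, some kinds of event have been seen once or not at all. Fithian and Hastie give no finite-sample guarantee for the pilot, and they suggest iterating the method as in boosting.

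This raises two questions. How accurately can a logistic model be fitted in polynomial time under arbitrary imbalance? And can that accuracy be obtained from a small subsample?

We answer both up to a power of the iterated logarithm. At constant confidence, the worst-case squared Hellinger errors compare as follows:

1. every estimator has error at least of order $d/n$;
2. the full-sample MLE can have error of order $(d/n)\log(n/d)$ when $d\ge5$ and $n\ge Cd$ (Proposition 1);
3. a one-pass, polynomial-time subsampling method has error at most of order $(d/n)(\log^*(n/d))^3$ (Theorem 7).

All three statements concern a correctly specified model. For large $n/d$, the worst-case ordering of subsampling and full-sample maximum likelihood is therefore the reverse of the asymptotic one.

The obstacle is that a few isolated cases can each contribute about $\log n$ to a likelihood ratio, and a convex fit will sacrifice accuracy elsewhere to collect this gain. Bounding the loss removes the incentive but destroys convexity. We keep convexity by giving each case its own cap on what the fit may gain there. A cap is raised only when other observations suffice to reproduce the fitted value. This condition can be checked by quadratic programming, and at most $d$ cases fail it in any round.

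### 1.2. Notation and problem setting

We observe i.i.d. pairs $(x_i,y_i)\in\mathbb R^d\times\{0,1\}$ with

$$\mathbb P(Y=1\mid X=x)=p(x)=\sigma(f(x)),\qquad f(x)=\theta^{*\prime}x,\qquad \sigma(u)=\frac1{1+e^{-u}}. \tag{1}$$

The law $P$ of $X$ and the vector $\theta^*$ are unknown and arbitrary. An intercept may be one of the coordinates. We call $y=1$ a *case* and $y=0$ a *control*, and write $\tilde y=2y-1$. The error of an estimate $q(\cdot)$ is

$$H(q)=\int h^2(p(x),q(x))\,dP(x),\qquad h^2(p,q)=(\sqrt p-\sqrt q)^2+(\sqrt{1-p}-\sqrt{1-q})^2 .$$

A perfect pilot accepts the fraction $\bar a=2\int p(1-p)\,dP$ of the data. Taking $P$ uniform on $d$ linearly independent points gives the standard minimax lower bound of order $d/n$ for $n\ge d$ [Tsybakov (2009), Chapter 2].

We write $\log^*u$ for the number of applications of $\log$ that bring $u$ to at most 1. The confidence parameter is $t\ge1$, and $k=d+t$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

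### 1.3. Related work

Later work on local case-control and related sampling is mostly asymptotic [Wang, Zhu and Ma (2018), Han et al. (2020), Shen, Chen and Yu (2021), Wang and Kim (2022)]. Mineiro and Karampatziakis (2013) and Citovsky et al. (2023) give finite-sample bounds of order $n^{-1/2}$ for label-dependent selection with bounded losses.

The closest upper bound is that of Baraud and Chen (2020). Their $\rho$-estimator has error of order $(d\log(en/d)+t)/n$ for every covariate law. Unlike ours, it tolerates misspecification, but it is defined by a nonconvex minimax problem on the full sample. Chardon, Pathak and Zhivotovskiy (2026) show that $d\log(en/d)+t$ is the exact worst-case order of the logistic likelihood ratio statistic for $d\ge3$. Sharp finite-sample estimation results are available for Gaussian or similarly regular covariates [Chardon, Lerasle and Mourtada (2024), Chen and Mazumdar (2026)]. In noiseless classification, the analogous logarithm was reduced to iterated logarithms by Simon (2015) and removed by Hanneke (2016).

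We borrow several ideas. Repeated filtering of a stream goes back to Schapire (1990). Our check on the caps uses sample compression [Littlestone and Warmuth (1986)], and their updates resemble noisy search with backtracking [Feige et al. (1994)]. Appendix A combines the sampling argument of Clarkson and Shor (1989) with a leverage calculation of Cohen et al. (2015). Appendix B uses a bound of the kind proved by Campi and Garatti (2011) and Bousquet et al. (2020).

## 2. Maximum likelihood under severe imbalance

We first exhibit the failure that our method must avoid. The example isolates cases on a moment curve, as do Chardon, Pathak and Zhivotovskiy (2026), and adds a group of observations that pays for the resulting overfit.

**Proposition 1.** *For $d\ge5$ and $n\ge Cd$, there is a model (1) with an intercept in which, with probability at least $c$, the MLE exists, is unique, and has error $H\ge c(d/n)\log(n/d)$.*

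*Proof.* Besides the intercept, use $B=\lfloor(d-1)/4\rfloor$ blocks of four coordinates. Put $N=\lfloor n/(8B)\rfloor$, $\ell=\log N$ and $a_j=(1,j,j^2)$. Each block carries the following atoms, which vanish in all other nonintercept coordinates:

$$U_j=(a_j,0),\qquad V_j=(a_j/2,\ell)\quad(1\le j\le N),\qquad Z=(0,0,0,1).$$

Their masses are $1/n$, $1/n$ and $\ell/(16n)$. The remaining mass, at least $5/8$, is uniform on a centered ball of radius $\xi$ in the nonintercept coordinates. Below, $o(1)$ refers to $\xi\to0$ with $n,d$ fixed. The true intercept is 0 and each block has coefficients $(-\ell,0,0,-1/2)$. Thus $p(U_j)=p(V_j)=1/(N+1)$ and $f(Z)=-1/2$.

The observations in the ball are in general position, and their labels are within total variation $o(1)$ of fair coins. By the counting theorem of Cover (1965), the probability that they are even weakly separable is arbitrarily small for large $C$ and small $\xi$. When they are not, the MLE exists and is unique.

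Call a block *exposed* if, for some $j$:

- $V_j$ is observed exactly once, as a case, and $U_j$ exactly once, as a control;
- no other $U_i$ or $V_i$ yields a case;
- $Z$ is observed at most $\ell/4$ times.

Sum over $j$ and the positions of the two special observations, and use Markov's inequality for the count at $Z$. A block is exposed with probability at least

$$n(n-1)N\cdot\frac{1}{n(N+1)}\cdot\frac{N}{n(N+1)}\cdot(1-4/n)^{n-2}\cdot\frac12\ge c.$$

Hence at least $cB$ blocks are exposed with probability at least $c$.

Consider the score equations of an exposed block, to which the ball contributes $o(1)$. The combination corresponding to the polynomial $(i-j)^2$ shows that the fitted probabilities at all observed $U_i,V_i$ with $i\ne j$ are $o(1)$. The first and fourth coordinates then give

$$\hat p(U_j)=\tfrac12(1-\hat p(V_j))+o(1),\qquad \ell(1-\hat p(V_j))\le\ell/4+o(1).$$

So $\hat f(V_j)>0>\hat f(U_j)$. If $\hat\alpha$ is the fitted intercept and $\hat\beta$ the fourth coefficient of the block, then $\hat\alpha/2+\ell\hat\beta=\hat f(V_j)-\hat f(U_j)/2>0$.

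If $\hat\alpha\ge-1/8$, it follows that $\hat f(Z)\ge-1/8$, so each exposed block contributes $c\ell/n$ to $H$. If $\hat\alpha<-1/8$, then $\hat f<-1/8$ on half of the ball, and $H\ge c$. ∎

A single case has thus displaced the fit on a region of mass about $\log(n/d)/n$.

## 3. Repeated local case-control sampling

The method has two subroutines. Every call reads a fresh batch of observations.

### 3.1. The local case-control fit

Given a region $R$ and a pilot $\tilde p=\sigma(\tilde f)$, which need not be linear, the subroutine **Fit** is:

1. Keep each observation with $x\in R$ with probability $|y-\tilde p(x)|$.
2. Return $\hat\theta$ whose logistic log-likelihood on the kept points, with offsets $-\tilde f(x)$, is within 2 of the supremum.

Where the pilot greatly underestimates the probability of a case, this subsample has almost no controls. The fit can detect such a region but cannot estimate probabilities in it. The second subroutine finds suitable sampling rates for the controls there.

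### 3.2. Lowering a ceiling

A *ceiling* is a function $T:R\to(-\infty,0]$; controls are kept with probability $e^{T(x)}$. We want to make $\int_Re^T\,dP$ much smaller while staying above $f\wedge T$ for most cases.

Suppose a closed convex set $\mathcal K$ and finitely many closed halfspaces have nonempty intersection, and let $\theta_0$ be its point of least norm. A *basis* is an inclusion-minimal subfamily of the halfspaces that, together with $\mathcal K$, has the same least-norm point. One can be found by deleting constraints one at a time. It has at most $d$ members, by Helly's theorem applied to its halfspaces and $\mathcal K\cap\{\|\theta\|<\|\theta_0\|\}$.

The subroutine **Lower**$(T,b,\Delta)$ takes integers $b\ge3$ and $1\le\Delta\le b$, and a bound $\gamma$ on $\int_Rp\,dP$. For a batch of size $n$, put $m=n\gamma$ and $g_\theta(x)=\theta'x-T(x)$.

1. Keep all cases in $R$, calling them $x_1,\dots,x_N$. Keep each control in $R$ with probability $e^{T(x)}$.
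2. Let $\mathcal L(\theta)$ be the sum of $\log(1+e^{g_\theta(x)})$ over the kept controls. From these controls alone, form a polyhedron $\mathcal K$ with $\{\mathcal L\le2m\}\subseteq\mathcal K\subseteq\{\mathcal L\le4m\}$. If it is empty, return $T$.
3. Set $\lambda_i=-b$ for $i\le N$. For rounds $r=1,\dots,b$:
   - (a) Put $\tau_i=(\lambda_i+\Delta)\wedge0$, and let $\theta_r$ maximize $\sum_i g_\theta(x_i)\wedge\tau_i$ over $\mathcal K$.
   - (b) Put $w_i=\lfloor g_{\theta_r}(x_i)\wedge\tau_i\rfloor$. Find a basis $J$ for $\mathcal K$ and those constraints $g_\theta(x_i)\ge w_i$ for which $w_i\ge-b$.
   - (c) Replace $\lambda_i$ by $\max(-b,\lambda_i-\Delta)$ if $i\in J$, and by $\max(-b,\lambda_i-\Delta,w_i)$ otherwise.
4. Return $T^+=T+\min\{0,\ \Delta+\max_rg_{\theta_r}\}$.

The numbers $\tau_i$ are the caps described in the Introduction. A case in the basis is supporting its own fitted value, so its cap is not allowed to rise.

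### 3.3. The full algorithm

Fix $\varepsilon\in(0,1/2)$. Put $L=\log(1/\varepsilon)$, $s=\log^*(1/\varepsilon)$ and $\beta=\max\{\lceil L/(10s)\rceil,b_0s^2\}$. The integer $b_0$, and then the number $K$, will be chosen as large absolute constants.

A *stage* takes a pilot $\tilde f$ and an error level $\delta\ge\varepsilon$, and sets $\gamma=11\delta$. Each call to Fit reads $\lceil Kk/\delta\rceil$ observations. Each call to Lower reads $\lceil Kks\log(es)/\gamma\rceil$.

1. Wherever $\tilde f(x)>0$, exchange the two labels and change the sign of the regressor and of $\tilde f$. Now $\tilde p\le1/2$, and (1) holds with the same $\theta^*$. Regions and offsets remain functions of the original covariate.
2. Run Fit on the whole space to obtain $\hat\theta_1$. Let $R=\{\hat\theta_1'x>\tilde f(x)+2\}$.
3. On $R$, set $T\equiv\lfloor\log\gamma\rfloor\wedge0$. Repeat $10s$ times: $T\leftarrow$ Lower$((T+\beta)\wedge0,\,3\beta,\,\beta)$.
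4. Set $b=2\beta$. While $b>b_0$, set $\Delta=\lceil\log^2b\rceil$, then $T\leftarrow$ Lower$(T,b,\Delta)$, then $b\leftarrow2\Delta$.
5. Run Fit on $R$ with pilot log-odds $T$ to obtain $\hat\theta_2$.
6. Return the log-odds equal to $\hat\theta_1'x$ off $R$ and to $\hat\theta_2'x\wedge(T(x)+6)$ on $R$, undoing the sign changes.

The algorithm starts from $\tilde f\equiv0$ and runs stages $j=\lceil\log_2(1/\varepsilon)\rceil,\dots,1,0$. Stage $j$ uses the preceding output as its pilot, the level $\delta=2^j\varepsilon$, and the confidence parameter $t_j=t+j+\log(Ks)$ in place of $t$.

### 3.4. Computation

For a sum of $M$ terms, replace $\log(1+e^u)$ by a convex piecewise linear function with uniform error at most $1/M$ and polynomially many rational pieces. This defines $\mathcal K$, and it makes Fit and step 3(a) of Lower linear programs. Step 3(b) of Lower solves at most $N+1$ convex quadratic programs.

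We count such programs as polynomial-time steps, as they are for rational data, and we assume exact coin tosses. Earlier fits enter later programs only through right-hand sides. Within a batch, all accept–reject decisions can be made in parallel.

## 4. Finite-sample theory

### 4.1. Preliminaries

For $p,q\in(0,1)$, let $a(p,q)=p(1-q)+q(1-p)$ and $g=\operatorname{logit}p-\operatorname{logit}q$. It is convenient to work with

$$D(p,q)=\frac{(p-q)^2}{a(p,q)}=|p-q|\,|\tanh(g/2)|=a(p,q)\tanh^2(g/2).$$

This is at most $|p-q|$ and increases as $q$ moves away from $p$. Moreover,

$$D/2\le h^2\le2D,\qquad a\le4p(1-p)+D,\qquad a\le5D\ \text{ if }|g|>1. \tag{2}$$

The first bound follows from $a\le(p+q)(2-p-q)\le2a$ and $u+v\le(\sqrt u+\sqrt v)^2\le2(u+v)$. The second follows from $a\le2p(1-p)+\sqrt{aD}$.

Under pilot $\tilde p$, a point at $x$ is kept with probability $a(p,\tilde p)$, and its log-odds in the subsample are $f-\tilde f$. For another estimate $q=\sigma(\hat f)$, direct calculation gives

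$$D(p,q)=\Big(\frac q{\tilde p}+\frac{1-q}{1-\tilde p}\Big)\,a(p,\tilde p)\,D\big(\sigma(f-\tilde f),\sigma(\hat f-\tilde f)\big). \tag{3}$$

At $q=\tilde p$ the first factor is 2, the factor in the variance formula of Fithian and Hastie. If $\tilde p\le1/2$ and $\hat f\le\tilde f+u$ with $u\ge0$, it is at most $e^u+2$.

We need two uniform bounds. The first is classical.

**Lemma 2.** *Consider a class of sets of VC dimension at most $d+1$, all contained in one set of probability at most $\mu/n$, where $\mu\ge d$. Let $\#E$ be the number of points of an i.i.d. sample of size $n$ that fall in $E$. With probability at least $1-e^{-t}$, every set in the class satisfies*

$$n\,\mathbb P(E)\le2\,\#E+C\{d\log(e\mu/d)+t\}.$$

*Proof.* The relative deviation inequality of Vapnik (1998, Chapter 4) states that $\sup_E(\mathbb P(E)-\#E/n)/\sqrt{\mathbb P(E)}$ exceeds $u$ with probability at most $4Se^{-nu^2/4}$. Here $S$ is the expected number of traces of the class on $2n$ sample points. Sauer's lemma gives $S\le\sum_{j\le d+1}(2\mu)^j/j!\le(2e\mu/d)^{d+1}$. ∎

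The second bound has no logarithm and needs no moment assumption. It is proved in Appendix A.

**Lemma 3.** *Let $(X_i,\psi_i)$ be i.i.d., where $X_i\in\mathbb R^d$ and $\psi_i:\mathbb R\to[-1,1]$ is nondecreasing and 1-Lipschitz with $\psi_i(0)=0$. Put $\Phi(v)=n\mathbb E[(v'X_1)^2\wedge1]$. For each $\eta\in(0,1)$, with probability at least $1-e^{-t}$, for all $v\in\mathbb R^d$,*

$$\sum_{i=1}^n\psi_i(v'X_i)\le n\,\mathbb E\psi_1(v'X_1)+\eta\Phi(v)+C_\eta k,$$

*where $C_\eta$ depends only on $\eta$.*

### 4.2. Accuracy of a local case-control fit

Fix $R$ and $\tilde f$. Write $g_\theta=\theta'x-\tilde f$, $g=g_{\theta^*}$ and $a=a(p,\tilde p)$. With $z_i$ the acceptance indicators in a batch of size $n$, define

$$\Lambda(\theta)=\sum_iz_i\log\frac{\sigma(\tilde y_ig_\theta(x_i))}{\sigma(\tilde y_ig(x_i))},\qquad \mathcal E(\theta)=\int_Ra\,D(\sigma(g),\sigma(g_\theta))\,dP .$$

**Proposition 4.** *Assume (1) and $\int_RD(p,\tilde p)\,dP\le\delta$. For each $\eta\in(0,1)$, with probability at least $1-2e^{-t}$,*

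$$\Lambda(\theta)\le\eta n\delta+C_\eta k-n\mathcal E(\theta)/4\qquad\text{for all }\theta .$$

*In particular, the output of Fit satisfies $\mathcal E(\hat\theta)\le4\eta\delta+C'_\eta k/n$.*

*Proof.* Let $M\ge2$, and let $\Lambda_M$ be $\Lambda$ with each term clipped to $[-M,M]$. The $i$th term is at most $S_i=-z_i\log\sigma(\tilde y_ig(x_i))$, so $\Lambda\le\Lambda_M+\sum_i(S_i-M)_+$.

At a given $x$, only one label can have $S_i>M$, and only if $|g|>1$. Hence, by (2),

$$\mathbb Ee^{(S_1-M)_+}\le1+e^{-M}\int_{R\cap\{|g|>1\}}a\,dP\le1+5e^{-M}\delta.$$

With probability at least $1-e^{-t}$, therefore, $\sum_i(S_i-M)_+\le5e^{-M}n\delta+t$. Choose $M$ with $5e^{-M}\le\eta/2$.

The clipped value of $\log\rho$ is at most $2(\sqrt\rho-1)$. Applying this to the likelihood ratio gives

$$\mathbb E\Lambda_M(\theta)\le-n\int_Ra\,h^2(\sigma(g),\sigma(g_\theta))\,dP\le-n\mathcal E(\theta)/2.$$

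Now apply Lemma 3 to $\Lambda_M/M$, with $X_i=z_i\tilde y_ix_i$ and $v=\theta-\theta^*$. For $|g|\le1$ we have $u^2\wedge1\le CD(\sigma(g),\sigma(g+u))$. Together with (2), this gives $\Phi(v)\le Cn(\mathcal E(\theta)+\delta)$. Taking the parameter of Lemma 3 to be a small multiple of $\eta/M$ proves the display. The last claim follows from $\Lambda(\hat\theta)\ge-2$. ∎

### 4.3. Accuracy of a lowered ceiling

The next proposition is the main step. It replaces an oversampling factor $e^b$ by $Cb^2e^\Delta$, where $\Delta$ need only be large compared with $\log b$.

**Proposition 5.** *Assume (1), $\int_Rp\,dP\le\gamma$, $\int_Re^T\,dP\le e^b\gamma$ and $m=n\gamma\ge k$. With probability at least $1-6e^{-t}$, the output of Lower$(T,b,\Delta)$ satisfies*

$$\int_Re^{T^+}dP\le Cb^2e^\Delta\gamma, \tag{4}$$

$$\int_Rp\,\mathbf 1\{T^+<f\wedge T\}\,dP\le C\gamma\Big(\frac km\log\frac{em}k+\frac{\log b}\Delta\Big). \tag{5}$$

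*Proof.* Write $g=f-T$ and $\pi=\int_Rp\,dP$. Let $\bar g_i$ be $g(x_i)$ clipped to $[-b,0]$. We use repeatedly that $p=(1-p)e^f\le e^f$.

*Step 1: the feasible set.* Each of the following holds with probability at least $1-e^{-t}$:

$$N\le3m,\qquad \mathcal L(\theta^*)\le2m,\qquad \sum_{i\le N}(-b-g(x_i))_+\le2m. \tag{6}$$

Indeed, the exponential moments of one observation's contribution to the three quantities are at most $1+(e-1)\gamma$, $1+\gamma$ and $1+\gamma$, and $t\le m$. In particular, $\theta^*\in\mathcal K$.

Apply Lemma 2, with $\mu=e^bm$, to the sets "kept control with $g_\theta(x)>\log u$", and integrate over $u\in(0,1)$. Since $e^z\wedge1\le2\log(1+e^z)$, every $\theta\in\mathcal K$ satisfies

$$n\int_R(1-p)e^{T+(g_\theta\wedge0)}\,dP\le16m+C\{d\log(e^{b+1}m/d)+t\}\le Cbm.$$

The same integral with $p$ in place of $1-p$ is at most $\gamma$. Therefore

$$\int_Re^{T+(g_\theta\wedge0)}\,dP\le Cb\gamma\qquad\text{for all }\theta\in\mathcal K. \tag{7}$$

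Summing over the $b$ rounds proves (4). If $\pi\le\gamma/b$, then (5) is immediate, so assume $\pi>\gamma/b$.

*Step 2: cases outside a basis are not overfitted.* Condition on which observations are cases in $R$, and on everything about the other observations. This fixes $\mathcal K$, $N$ and the event (7). The $x_i$ remain i.i.d., with law $p\mathbf 1_R\,dP/\pi$. For fixed $\theta\in\mathcal K$,

$$\mathbb E\exp\big\{((g_\theta(x_1)\wedge0)-\bar g_1)_+\big\}\le1+\frac1\pi\int_Rpe^{-f}e^{T+(g_\theta\wedge0)}\,dP\le Cb^2 .$$

Fix $J\subseteq\{1,\dots,N\}$ with $|J|\le d$, and integers $w_j\in[-b,0]$ for $j\in J$. Let $\theta_{J,w}$ be the least-norm point of $\mathcal K$ satisfying $g_\theta(x_j)\ge w_j$ for $j\in J$, if there is one. It is independent of the cases outside $J$.

There are at most $2^N(b+1)^d$ pairs $(J,w)$. By Markov's inequality and a union bound, with probability at least $1-e^{-t}$ all of them satisfy

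$$\sum_{i\notin J}\big((g_{\theta_{J,w}}(x_i)\wedge0)-\bar g_i\big)_+\le I:=Cm\log b.$$

In each round of the algorithm, the least-norm point of the basis satisfies every constraint with $w_i\ge-b$. For the other indices, $w_i<\bar g_i$. Thus, in every round,

$$\sum_ie_i\le I,\qquad\text{where }e_i=(w_i-\bar g_i)_+\mathbf 1\{i\notin J\}. \tag{8}$$

Steps 3–5 are deterministic.

*Step 3: the caps do not drift upward.* At the start of a round put $o_i=(\lambda_i-\bar g_i)_+$; initially $o_i=0$. After the update this becomes

$$o_i^+=\max\{(o_i-\Delta)_+,e_i\}.$$

Also $e_i\le o_i+\Delta\le(o_i-\Delta)_++2\Delta$. Hence

$$(o_i^+)^2\le(o_i-\Delta)_+^2+4\Delta e_i\le o_i^2-2\Delta(o_i-\Delta)_++4\Delta e_i .$$

Sum over cases and rounds, and write "avg" for an average over the $b$ rounds. By (8),

$$\operatorname{avg}\sum_i(o_i-\Delta)_+\le2I. \tag{9}$$

*Step 4: few cases are held back.* In a given round put $u_i=g_{\theta_r}(x_i)\wedge\tau_i$ and $u_i^*=\bar g_i\wedge\tau_i$. Optimality of $\theta_r$ and (6) give $\sum u_i\ge\sum u_i^*-2m$. Since $w_i=\lfloor u_i\rfloor$ and $N\le3m$,

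$$\sum_i(u_i^*-w_i)_+\le\sum_i(u_i-u_i^*)_++5m.$$

For $i\notin J$ we have $(u_i-u_i^*)_+\le e_i+1$. For $i\in J$ we have $(u_i-u_i^*)_+\le(o_i-\Delta)_++2\Delta$. By (8) and (9),

$$\operatorname{avg}\sum_i(u_i^*-w_i)_+\le3I+8m+2d\Delta .$$

Say that case $i$ is *held back* in a round if $i\in J$ or $w_i<u_i^*-\Delta/2$. Let $B_i$ count the rounds in which this happens. Then

$$\frac1b\sum_iB_i\le5d+\frac{Cm\log b}\Delta. \tag{10}$$

*Step 5: most cases reach their true level.* Put $\kappa_i=(\bar g_i-\lambda_i-\Delta/2)_+$. Initially $\kappa_i\le b$, and no round increases it by more than $\Delta$.

If $i$ is not held back, its new level is at least $(\bar g_i\wedge(\lambda_i+\Delta))-\Delta/2$. So the new value of $\kappa_i$ is at most $(\kappa_i-\Delta/2)_+$. In such a round there are two possibilities:

- $\bar g_i\le\lambda_i+\Delta$, and then $g_{\theta_r}(x_i)\ge\bar g_i-\Delta/2$;
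- $\bar g_i>\lambda_i+\Delta$, and then $\kappa_i$ falls by at least $\Delta/2$.

The second occurs at most $2b/\Delta+2B_i$ times. Therefore $g_{\theta_r}(x_i)<\bar g_i-\Delta$ in at most $3B_i+2b/\Delta$ rounds. By (10), in some round $r$ this inequality holds for at most $15d+Cm(\log b)/\Delta$ cases.

*Step 6: passing to the population.* Apply Lemma 2, with $\mu=m$, to the sets "case in $R$ with $g_\theta(x)+\Delta<g(x)\wedge0$". Since $\bar g_i\ge g(x_i)\wedge0$, the round found in Step 5 satisfies

$$n\int_Rp\,\mathbf 1\{g_{\theta_r}+\Delta<g\wedge0\}\,dP\le C\Big(k\log\frac{em}k+\frac{m\log b}\Delta\Big).$$

The set in this integral contains $\{T^+<f\wedge T\}$, which proves (5). ∎

### 4.4. The main theorem

**Proposition 6.** *Assume (1) and $\int D(p,\tilde p)\,dP\le\delta$, with $\delta\ge\varepsilon$. A stage makes $O(s)$ subroutine calls. With probability at least $1-Cse^{-t}$, its output $q$ satisfies $\int D(p,q)\,dP\le\delta/2$, and it keeps at most*

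$$Ck\big(\bar a/\delta+s^3e^{3\beta}\big)$$

*observations. The constant in the failure probability does not depend on $K$.*

*Proof.* We apply Propositions 4 and 5 conditionally on earlier batches.

*The first fit.* For large $K$, Proposition 4 gives $\mathcal E(\hat\theta_1)\le\delta/100$. Off $R$, the factor in (3) is at most $e^2+2<10$. The error there is thus at most $\delta/10$.

On $R$ we use $p\le2a(p,\tilde p)$. Where $|f-\tilde f|>1$, this is at most $10D(p,\tilde p)$, by (2). Elsewhere on $R$, the divergence in the integrand of $\mathcal E(\hat\theta_1)$ is at least $D(\sigma(1),\sigma(2))>1/15$. Hence

$$\int_Rp\,dP\le10\delta+30\mathcal E(\hat\theta_1)\le\gamma .$$

*The ceilings.* Take $b_0$ large. By (4), step 3 of the stage maintains $\int_Re^T\,dP\le e^{2\beta}\gamma$, and step 4 maintains $\int_Re^T\,dP\le e^b\gamma$. So the hypotheses of Proposition 5 hold at every call, and the final ceiling satisfies $\int_Re^T\,dP\le e^{b_0}\gamma$.

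Each iteration of step 4 at least halves $\log b$. Two consecutive iterations replace $b$ by at most $\log b$. Since $\beta\le CL$, there are $O(s)$ iterations.

Let $E$ be the union of the exceptional sets in (5). The initial ceiling is at least $-L$. Off $E$, after $i$ repetitions of step 3 we have $T\ge\min(f,-L+i\beta,0)$. Since $10s\beta\ge L$, the final ceiling satisfies

$$T\ge f\wedge0\qquad\text{on }R\setminus E. \tag{11}$$

Adding the bounds (5) gives

$$\frac1\gamma\int_Ep\,dP\le O(s)\,\frac km\log\frac{em}k+\frac{Cs\log(3\beta)}\beta+\frac C{\log b_0}.$$

Because $\beta\ge b_0s^2$, the last two terms are as small as we wish for large $b_0$. Because $m\ge Kks\log(es)$, the first is then as small as we wish for large $K$. We choose the constants so that $\int_Ep\,dP\le\delta/10$.

*The second fit.* We have $\int_RD(p,\sigma(T))\,dP\le(1+e^{b_0})\gamma$. For large $K$, Proposition 4 therefore gives $\mathcal E(\hat\theta_2)\le\delta/5000$.

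Consider first the points of $R$ where $f$ or $\hat\theta_2'x$ is at most $T+6$. There, truncating the fit at $T+6$ does not move it away from $f$. By (3), these points contribute at most $(e^6+2)\delta/5000<\delta/10$.

At the other points of $R$, $D(p,q)\le p-q$. Those in $E$ contribute at most $\delta/10$. For those outside $E$, (11) and $f>T+6$ force $T=0$, so $p-q\le e^{-6}\le2e^{-6}p$. They contribute at most $2e^{-6}\gamma<\delta/10$. The total error is less than $\delta/2$.

*The subsample.* By (2), the first fit has acceptance rate at most $2\bar a+\delta$. The second has rate at most $C\delta$. Each call to Lower keeps at most $m(1+e^{3\beta})$ points on average. A binomial count exceeds twice its mean plus $t$ with probability at most $e^{-t}$, which gives the stated bound. ∎

**Theorem 7.** *Let $\varepsilon\in(0,1/2)$, $t\ge1$ and $s=\log^*(1/\varepsilon)$. Assume the logistic model (1), with arbitrary $P$ and $\theta^*$. The algorithm of Section 3.3 makes one pass over*

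$$n\le C\,\frac{(d+t)s^3}\varepsilon$$

*observations. With probability at least $1-e^{-t}$, its output satisfies $H(\hat p)\le\varepsilon$, and the number of observations it keeps is at most*

$$C(d+t)\Big(\frac{\bar a}\varepsilon+\varepsilon^{-1/s}\Big).$$

*Screening an observation, or evaluating $\hat p$, takes $O(d\log^2(1/\varepsilon))$ arithmetic operations. Fitting requires linear and convex quadratic programs whose number and size are polynomial in $d$, $\log(1/\varepsilon)$ and the number of kept observations.*

*Proof.* Since $D\le1$, the zero pilot meets the hypothesis of the first stage. For large $K$, the failure probabilities $Cse^{-t_j}$ sum to at most $e^{-t}$. Induction with Proposition 6 gives $\int D(p,\hat p)\,dP\le\varepsilon/2$, so $H(\hat p)\le\varepsilon$ by (2).

We have $d+t_j\le C(d+t)(1+j)\log(es)$. The total number of observations is therefore at most

$$\sum_{j\ge0}\frac{Cs^2\log(es)(d+t_j)}{2^j\varepsilon}\le\frac{C(d+t)s^2\log^2(es)}\varepsilon\le\frac{C(d+t)s^3}\varepsilon .$$

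For the kept observations, $s^3/L\to0$ and $s\log L/L\to0$ as $\varepsilon\to0$. Hence $e^{3\beta}\le C\varepsilon^{-1/(3s)}$, and every fixed power of $L$ is $O(\varepsilon^{-1/(2s)})$. So the second terms in Proposition 6 sum to at most $C(d+t)\varepsilon^{-1/s}$.

The first terms come only from the first fit of each stage. That fit occurs once per stage, so it needs no union bound over $O(s)$ calls. We run it with confidence parameter $t+j+C$ in place of $t_j$, and reduce its batch size accordingly. The total failure probability remains at most $e^{-t}$, and these terms sum to at most $C(d+t)\bar a/\varepsilon$.

Finally, each stage produces $O(s\beta)=O(L)$ linear functions, and there are $O(L)$ stages. With Section 3.4, this gives the computational claims. ∎

The output of Theorem 7 is a piecewise linear log-odds function. It can be converted to a member of the model.

**Theorem 8.** *Under the assumptions of Theorem 7, a polynomial-time algorithm using at most $C(d+t)s^3/\varepsilon$ observations returns $\hat\theta\in\mathbb R^d$ such that $H(\sigma(\hat\theta'\,\cdot))\le\varepsilon$ with probability at least $1-e^{-t}$.*

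The proof is in Appendix B. Its last batch is not subsampled, so the bound on kept observations applies to Theorem 7 only.

## 5. Discussion

At a fixed regular distribution, local case-control sampling gives up a factor of two in exchange for speed. Uniformly over distributions, repeated local case-control sampling comes within a power of $\log^*$ of the minimax rate, while full-sample maximum likelihood does not. Subsampling helps statistically here: reducing the number of controls limits how surprising one case can be, and hence how much it can distort the fit.

Three limitations remain.

*The iterated logarithm.* We have not attained the exact order $d/n$. The factor $s^3$ originates in the union bound over the $b+1$ levels of each basis case, which allows one call to Lower to reduce $b$ only to a power of $\log b$. We do not know whether a polynomial-time method can avoid this loss.

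*Misspecification.* The exponential moment bounds in Propositions 4 and 5 use model (1). We make no claim about the best linear approximation to a nonlinear log-odds function.

*Constants.* The constants $b_0$ and $K$ that the proof requires are far too large for direct use. Whether the rule of withholding gains from basis cases helps at practical sample sizes is an empirical question.

## Appendix A: Proof of Lemma 3 (clipped linear functions)

We use symmetrization, the contraction principle and the following standard facts [see Boucheron, Lugosi and Massart (2013)]. The $\epsilon_i$ are independent random signs.

- **(F1)** A $[-1,1]$-valued class of pseudodimension at most $d$ on $M$ points has $\mathbb E\sup|\sum\epsilon_iu_i|\le C\sqrt{dM}$.
- **(F2)** If $Z=\sup_u|\sum\epsilon_iu_i|$ over vectors with $\|u\|^2\le r$, then $\mathbb Ee^{\lambda Z}\le e^{\lambda\mathbb EZ+C\lambda^2r}$ for $\lambda\ge0$.
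- **(F3)** Let $Z$ be the absolute supremum of a centered, unnormalized empirical process with terms bounded by 2 and total variance at most $r$. Then $Z\le C(\mathbb EZ+\sqrt{ru}+u)$ with probability at least $1-e^{-u}$.

First fix the $X_i$ and $\psi_i$, and put $\phi(v)=\sum_i(v'X_i)^2\wedge1$. We claim that for $r\ge2d$,

$$\mathbb E\sup_{\phi(v)\le r}\Big|\sum_i\epsilon_i\psi_i(v'X_i)\Big|\le C\sqrt{dr}. \tag{12}$$

By monotone convergence, we may restrict $v$ to $\mathcal V=\{\phi(v)\le r,\ \|v\|\le B\}$ for a finite $B$. Let $S$ contain each index independently with probability $\rho=d/r$. Define

$$M_S=B^{-2}I_d+\sum_{i\in S}X_iX_i',\qquad h_i=X_i'M_S^{-1}X_i,\qquad \Gamma_S=\sum_{i=1}^nh_i\wedge1 .$$

Let $\mathcal V_S=\{v\in\mathcal V:v'M_Sv\le8d\}$ if $\Gamma_S\le12r$, and $\mathcal V_S=\{0\}$ otherwise.

*Each $v\in\mathcal V$ lies in $\mathcal V_S$ with probability at least $4^{-d}/2$.* The set $A=\{i:|v'X_i|>1\}$ has at most $r$ members. So $S$ misses it with probability at least $(1-\rho)^r\ge4^{-d}$. Condition on this event. Then $\mathbb E\,v'M_Sv\le1+\rho r\le2d$.

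For $i\notin A$, put $\tilde h_i=X_i'M_{S\setminus\{i\}}^{-1}X_i\ge h_i$. This is independent of whether $i\in S$, and $h_i=\tilde h_i/(1+\tilde h_i)$ when $i\in S$. Since $\sum_{i\in S}h_i\le d$,

$$d\ge\rho\sum_{i\notin A}\mathbb E\frac{\tilde h_i}{1+\tilde h_i}\ge\frac\rho2\sum_{i\notin A}\mathbb E(h_i\wedge1).$$

Thus $\mathbb E\Gamma_S\le3r$. Two applications of Markov's inequality prove the assertion.

*Each $\mathcal V_S$ has small complexity.* Let $Z_S$ and $Z$ be the suprema in (12) over $\mathcal V_S$ and $\mathcal V$. Suppose $\Gamma_S\le12r$. At most $12r$ indices have $h_i>1$. Monotonicity of the $\psi_i$ gives pseudodimension at most $d$, so by (F1) these indices contribute at most $C\sqrt{dr}$ to $\mathbb E_\epsilon Z_S$. By contraction and Cauchy–Schwarz, the other indices contribute at most

$$2\sqrt{8d}\,\Big(\sum_{h_i\le1}h_i\Big)^{1/2}\le C\sqrt{dr}.$$

The first assertion gives $e^{\lambda Z}\le2\cdot4^d\,\mathbb E_Se^{\lambda Z_S}$. By (F2) and Jensen's inequality,

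$$\mathbb EZ\le C\big(\sqrt{dr}+\lambda r+d/\lambda\big).$$

Taking $\lambda=\sqrt{d/r}$ proves (12).

Now let the data be random. For $r\ge2d$, put $\hat r=\max\{2d,\sup_{\Phi(v)\le r}\phi(v)\}$. Apply symmetrization, contraction for the square, and (12) with $\psi_i$ the clipping to $[-1,1]$. This gives $\mathbb E\hat r\le2r+C\sqrt{d\,\mathbb E\hat r}$, so $\mathbb E\hat r\le Cr$.

Symmetrization and (12) then bound by $C\sqrt{dr}$ the expected absolute supremum of the centered process over $\{\Phi\le r\}$. Apply (F3) with $r=2^jk$ and $u=t+j$, for $j\ge1$. With probability at least $1-e^{-t}$, for every $j$ the supremum over $\{\Phi\le2^jk\}$ is at most

$$Ck\sqrt{(1+j)2^j}\le\eta2^{j-1}k+C_\eta k.$$

For a given $v$, use the least $j\ge1$ with $\Phi(v)\le2^jk$. ∎

## Appendix B: Proof of Theorem 8 (returning coefficients)

By Theorem 7 and (2), we may suppose that we have a pilot with $\int D(p,\tilde p)\,dP\le\delta$, where $\delta$ is a small constant multiple of $\varepsilon$. Take two more batches, each of size $n$, with $m=n\delta$ a large constant multiple of $k$. Increasing $t$ by a constant absorbs the union bounds below.

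*The estimator.* Subsample the first batch as in Fit. Let $\mathcal C$ be a polyhedron that contains every $\theta$ with log-likelihood within $m$ of the supremum, and only vectors within $m+4$ of it. Proposition 4 with $\eta=1/2$ shows that $\theta^*\in\mathcal C$ and

$$\mathcal E(\theta)\le C\delta\qquad\text{for all }\theta\in\mathcal C. \tag{13}$$

Attach independent standard logistic variables $\zeta_i$ to the second batch. Call $i$ *active* if $\zeta_i\le\tilde y_i\tilde f(x_i)$; these are the points that local case-control sampling would discard. An active point imposes the constraint $\tilde y_i\theta'x_i\ge\lfloor\zeta_i\rfloor-2$. An inactive point imposes none.

Minimize $\sum_{i\text{ active}}(\lfloor\zeta_i\rfloor-1-\tilde y_i\theta'x_i)_+$ over $\mathcal C$. Let $\hat\theta$ be the least-norm point of $\mathcal C$ satisfying all constraints that this minimizer satisfies. These steps are a linear program and a convex quadratic program.

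*Few sampled constraints are violated.* At $\theta^*$, one term of the objective is at most

$$V=\mathbf 1\{\zeta\le\tilde y\tilde f\}(\zeta-1-\tilde yf)_+.$$

Fix $x$ and a label, and write $u=\tilde yf$ and $\tilde u=\tilde y\tilde f$. This label contributes to $\mathbb E[e^{V/2}-1\mid x]$ only if $\tilde u>u+1$, and then at most

$$\sigma(u)\int_u^{\tilde u}e^{(z-u)/2-|z|}\,dz\le C\sigma(\tilde u)\sigma(-u)\le Ca(p,\tilde p)\le CD(p,\tilde p).$$

For the first inequality, the left side is at most $2e^{-u}$ if $u\ge0$, and at most $3e^{\tilde u\wedge0}$ if $u<0$. Hence $\mathbb Ee^{V/2}\le1+C\delta$, and the objective at $\theta^*$ is at most $M:=Cm$ with probability at least $1-e^{-t}$. Each violated constraint costs more than 1. So the minimizer, and therefore $\hat\theta$, violates at most $M$ constraints.

*Few new constraints are violated.* Condition on $\mathcal C$. Let $\nu(\theta)$ be the probability that $\theta$ violates a fresh constraint. Let $\mathcal B$ be the event that $\hat\theta$ violates at most $M$ sampled constraints and $\nu(\hat\theta)>v$.

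Choose a uniformly random subset $Q$ of the second batch. Let $\theta_Q$ be the least-norm point of $\mathcal C$ satisfying the constraints in $Q$, if there is one. On $\mathcal B$, with conditional probability at least $2^{-d-M}$, the set $Q$ contains a basis for $\hat\theta$ and none of its violated constraints. In that case $\theta_Q=\hat\theta$.

On the other hand, given $Q$, the point $\theta_Q$ is independent of the constraints outside $Q$. If $\nu(\theta_Q)>v$, the probability that it violates at most $M$ of them is at most $2^M(1-v/2)^{n-|Q|}$. Averaging over $Q$ gives

$$\mathbb P(\mathcal B)\le2^{d+2M}(1-v/4)^n.$$

Thus $\nu(\hat\theta)\le C\delta$, except with probability $e^{-t}$.

*The error bound.* Put $q=\sigma(\hat\theta'x)$, and orient the labels at $x$ so that $\tilde p\le1/2$. There are three regions.

1. Where $q\le40\tilde p$, (3) and (13) bound the integral of $D(p,q)$ by $C\delta$.
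2. Where $q>40\tilde p$ and $p\ge q/2$, we have $D(p,q)\le p\le CD(p,\tilde p)$.
3. Where $q>40\tilde p$ and $p<q/2$, a control with $3-\hat\theta'x<\zeta\le-\tilde f(x)$ gives a violated constraint. The conditional probability of a violation is therefore at least $(1-p)(e^{-3}q-\tilde p)\ge q/100\ge D(p,q)/100$.

Adding the three contributions gives $\int D(p,q)\,dP\le C\delta$. By (2) and the choice of $\delta$, $H(q)\le\varepsilon$. ∎

## References

Baraud, Y. and Chen, J. (2020). Robust estimation of a regression function in exponential families. arXiv:2011.01657.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford Univ. Press.

Bousquet, O., Hanneke, S., Moran, S. and Zhivotovskiy, N. (2020). Proper learning, Helly number, and an optimal SVM bound. In *COLT*.

Campi, M. C. and Garatti, S. (2011). A sampling-and-discarding approach to chance-constrained optimization: Feasibility and optimality. *J. Optim. Theory Appl.* **148**.

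Chardon, H., Lerasle, M. and Mourtada, J. (2024). Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

Chardon, H., Pathak, R. and Zhivotovskiy, N. (2026). Beyond modern asymptotics for log-likelihood ratios in logistic regression. arXiv:2608.02507.

Chen, J. and Mazumdar, A. (2026). Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

Citovsky, G., DeSalvo, G., Kumar, S., Ramalingam, S., Rostamizadeh, A. and Wang, Y. (2023). Leveraging importance weights in subset selection. In *ICLR*.

Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.* **4**.

Cohen, M. B., Lee, Y. T., Musco, C., Musco, C., Peng, R. and Sidford, A. (2015). Uniform sampling for matrix approximation. In *ITCS*.

Cover, T. M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Trans. Electron. Comput.* **14**.

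Feige, U., Raghavan, P., Peleg, D. and Upfal, E. (1994). Computing with noisy information. *SIAM J. Comput.* **23**.

Fithian, W. and Hastie, T. (2014). Local case-control sampling: Efficient subsampling in imbalanced data sets. *Ann. Statist.* **42** 1693–1724.

Han, L., Tan, K. M., Yang, T. and Zhang, T. (2020). Local uncertainty sampling for large-scale multiclass logistic regression. *Ann. Statist.* **48**.

Hanneke, S. (2016). The optimal sample complexity of PAC learning. *J. Mach. Learn. Res.* **17**.

Littlestone, N. and Warmuth, M. (1986). Relating data compression and learnability. Technical report, Univ. California, Santa Cruz.

Mineiro, P. and Karampatziakis, N. (2013). Loss-proportional subsampling for subsequent ERM. In *ICML*.

Schapire, R. E. (1990). The strength of weak learnability. *Mach. Learn.* **5**.

Shen, X., Chen, K. and Yu, W. (2021). Surprise sampling: Improving and extending the local case-control sampling. *Electron. J. Stat.* **15**.

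Simon, H. U. (2015). An almost optimal PAC algorithm. In *COLT*.

Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.

Vapnik, V. N. (1998). *Statistical Learning Theory*. Wiley.

Wang, H. and Kim, J. K. (2022). Maximum sampled conditional likelihood for informative subsampling. *J. Mach. Learn. Res.* **23**.

Wang, H., Zhu, R. and Ma, P. (2018). Optimal subsampling for large sample logistic regression. *J. Amer. Statist. Assoc.* **113**.
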